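# The price of weak dependence in sparse density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded density on $[0,1]$ with $s$ non-zero coefficients in a bounded orthonormal dictionary of size $p$ is to be estimated from $n$ stationary, $\eta$-weakly dependent observations. The bound of Alquier and Doukhan for this problem carries the Lipschitz constant of the dictionary as a factor. We show that this loss can be reduced exponentially but, in general, cannot be removed. When the dependence coefficients decay like $\exp(-r^{1/\mu})$, the minimax risk for the cosine basis has order $s\log^{1+\mu}(ep/s)/n$, provided this quantity is at most $1/\log(ep)$. The rate for independent data is $s\log(ep/s)/n$. For large $p$, and $n$ above explicit thresholds, we also find the rate of the best dictionary, and of the worst one with a given Lipschitz constant $L\ge 9p^2$. Under geometric decay, no dictionary attains the independent rate for bounded $s$, while a random one attains it for all $s\ge\log p$.

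**Keywords:** sparsity, weak dependence, density estimation, minimax lower bounds, Riesz products.

## 1. Introduction

### 1.1. Sparse densities and dependent observations

The SPADES estimator of Bunea et al. [5] fits a density by a combination of $p$ given functions, with an $\ell_1$ penalty. For iid data and a bounded orthonormal dictionary it reduces to soft thresholding. Its risk on $s$-sparse densities then has the order $s\log(ep/s)/n$ familiar from the Gaussian sequence model [7], whatever the dictionary.

Alquier and Doukhan [1, Corollary 5.2] studied SPADES for $\eta$-weakly dependent data. For an $L$-Lipschitz dictionary their bound has order $Ls\log(p)/n$. The first $p$ Fourier functions have $L\asymp p$, so this bound says nothing when $p\ge n$. Their Remark 5.1 points out this loss and leaves its removal for future work.

Other work on dependent density estimation recovers the iid rates, exactly or up to logarithms, on smoothness classes. See Ragache and Wintenberger [13] and Bertin and Klutchnikoff [4] for kernels, Gannaz and Wintenberger [8] and Lerasle [10] for wavelets, and [2, 3] for Fourier and series methods. These results use localized functions, mixing, or conditions on joint densities, and they do not cover the question of [1]. We know of no earlier minimax lower bound for this problem beyond the iid one.

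We show that a loss is really present and compute it. The table gives the order of $n$ times the minimax risk under geometric decay, for large $p$ and $n\ge s^2(\log p)^4$.

| | $s=1$ | $\log p\le s\le\sqrt p$ |
|---|---|---|
| iid or strongly mixing data, any dictionary | $\log p$ | $s\log p$ |
| $\eta$-dependent data, best dictionary | $\log p\,\log\log p$ | $s\log p$ |
| $\eta$-dependent data, cosine basis | $(\log p)^2$ | $s(\log p)^2$ |

For the last line, the bound of [1] is $sp\log p$.

### 1.2. Setting and estimator

Fix $B\ge5$. A *dictionary* is a family $\Phi=(\varphi_1,\dots,\varphi_p)$ of functions bounded by $B$ such that $1,\varphi_1,\dots,\varphi_p$ are orthonormal in $L^2([0,1])$. For $1\le s\le p$ put

$$f_\theta=1+\sum_j\theta_j\varphi_j,\qquad \mathcal F_s=\{f_\theta:\|\theta\|_0\le s,\ 0\le f_\theta\le2\text{ a.e.}\},\qquad \ell=\log\frac{ep}{s}.$$

Let $\rho$ be a positive decreasing sequence. For a stationary process $(Z_i)_{i\in\mathbb Z}$ in $[0,1]$ we write $\eta_Z\le\rho$ if

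$$\big|\operatorname{cov}\big(g_1(Z_{t_1},\dots,Z_{t_u}),\,g_2(Z_{t_{u+1}},\dots,Z_{t_{u+v}})\big)\big|\le(u\operatorname{Lip}g_1+v\operatorname{Lip}g_2)\,\rho(r)\tag{1.1}$$

whenever $t_1\le\dots\le t_{u+v}$, $r=t_{u+1}-t_u\ge1$ and $|g_1|,|g_2|\le1$. Lipschitz constants refer to the $\ell_1$ norm. This is the usual $\eta$-dependence [6].

Let $\mathcal P$ be the class of such processes with marginal density $f\in\mathcal F_s$. The minimax risk is

$$\mathcal R_n(\Phi,s)=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\|\hat f-f\|_2^2,$$

where $\hat f$ ranges over all estimators based on $Z_1,\dots,Z_n$. SPADES with penalty $\lambda$ is $f_{\hat\theta}$, where

$$\hat\theta_j=\operatorname{sign}(\bar\varphi_j)\big(|\bar\varphi_j|-\lambda/2\big)_+,\qquad\bar\varphi_j=\frac1n\sum_{i=1}^n\varphi_j(Z_i).$$

### 1.3. Overview

Section 2 states the results. Section 3 gives a general lower bound and a general upper bound. We apply them to trigonometric dictionaries in Section 4 and to general dictionaries in Section 5. The two general bounds are proved in Section 7.

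## 2. Main results

### 2.1. Assumptions and results

We consider two types of decay, with positive parameters.

**Assumption (E).** $\rho(r)=a_0\exp(-a_1r^{1/\mu})$.

**Assumption (P).** $\rho(r)=a_0r^{-a}$.

Assumption (E) implies the condition $\sum_r(r+1)^k\rho(r)\le L_1L_2^k(k!)^\mu$ used in [1]. The constants $c,C,K,p_0$ depend only on $B$ and on the parameters of $\rho$. We say that *SPADES achieves $w$* if, for some such $K$ and $C$, the choice $\lambda=K\sqrt{w/n}$ gives

$$\sup_{\mathcal P}\mathbb E\|f_{\hat\theta}-f\|_2^2\le C\,\frac{sw}{n}.$$

For a set $\Lambda$ of $p$ positive integers, let $\Phi_\Lambda=(\sqrt2\cos2\pi jx)_{j\in\Lambda}$.

**Theorem 2.1 (trigonometric dictionaries).** *Put $w=\ell^{1+\mu}$ under (E) and $w=(p/s)^{1/a}$ under (P).*

*(i) For every $\Lambda$ and every $n$,*

$$\mathcal R_n(\Phi_\Lambda,s)\ge c\min\Big\{\frac{sw}n,\ \frac1{s\wedge\log(e\max\Lambda)}\Big\}.$$

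*(ii) Let $\Lambda=\{1,\dots,p\}$. Assume either (E) and $n\ge sw$, or (P) with $a>4$ and $p\le n^{(a-3)/4}$. Then SPADES achieves $w$.*

In the situation of (ii) we therefore have $\mathcal R_n\asymp sw/n$ as soon as $n\ge sw\,(s\wedge\log(ep))$.

**Theorem 2.2 (the best dictionary).** *Assume (E) and $p\ge p_0$. Put*

$$w_*=\log\frac{ep}s+(\log p)^\mu\log\Big(1+\frac{\log p}s\Big).$$

*(i) If $n\ge s^2w_*$, every dictionary satisfies $\mathcal R_n(\Phi,s)\ge c\,sw_*/n$.*

*(ii) There is a $27p^3$-Lipschitz dictionary $\Phi_*$, depending only on $p$, for which SPADES achieves $w_*$ for all $s$ and all $n\ge(\log p)^{2+2\mu}$.*

**Theorem 2.3 (the worst dictionary).** *Assume (E) and put $w_L=\ell\,(\log L)^\mu$.*

*(i) If $L\ge9p^2$ and $n\ge s^2w_L$, some $L$-Lipschitz dictionary satisfies $\mathcal R_n(\Phi,s)\ge c\,sw_L/n$.*

*(ii) If $L\ge ep$ and $n\ge sw_L$, SPADES achieves $w_L$ for every $L$-Lipschitz dictionary.*

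### 2.2. Remarks on the results

1. For orthonormal dictionaries, Theorem 2.3 replaces the factor $L$ of [1] by $(\log L)^\mu$ and shows that no estimator does better in general. The lower bounds hold with probability at least $1/4$, so they also apply to results stated in deviation.

2. The Lipschitz constant does not determine the rate. The dictionary $\Phi_*$ oscillates on a much finer scale than the cosine basis, yet it has a smaller risk. In the range of Theorem 2.2, some dictionary attains the iid rate if and only if $\mu<1$ or $s\gtrsim(\log p)^\mu$.

3. The theorems remain true with $\theta$- or $\tau$-dependence in place of $\eta$-dependence (Remark 7.1). Under strong mixing at rate (E) the loss disappears (Remark 7.2). Mixing and weak dependence with the same decay thus have different minimax rates.

## 3. Two general bounds

### 3.1. Hidden sets and lower bounds

Repeating each observation $T$ times divides the sample size by $T$. This is a standard source of lower bounds for dependent data, see for instance [12]. When $\rho$ is fixed, however, it only allows bounded $T$. We shall instead repeat a latent variable that carries all the information on some coefficients and has almost no influence on Lipschitz functions of the data.

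**Definition 3.1.** A set $A$ of indices is *$\delta$-hidden* if there are a probability space $(\mathcal Y,\pi)$, a Markov kernel $Q$ from $\mathcal Y$ to $[0,1]$, and functions $(h_j)_{j\in A}$, orthogonal in $L^2(\pi)$ and bounded by $B$, such that

$$|Q(y,[0,x])-x|\le\delta\qquad(y\in\mathcal Y,\ x\in[0,1]),\tag{3.1}$$

$$\int Q(y,dx)\,\pi(dy)=dx,\qquad\int h_j(y)Q(y,dx)\,\pi(dy)=\varphi_j(x)\,dx\quad(j\in A).\tag{3.2}$$

The whole dictionary is $1$-hidden: take the identity kernel and $h_j=\varphi_j$. Put $T(\delta)=\min\{r\ge1:\rho(r)<\delta\}$. For $0<\delta\le1$,

$$T(\delta)\ge c\log^\mu(e/\delta)\ \text{ under (E)},\qquad T(\delta)\ge c\,\delta^{-1/a}\ \text{ under (P)}.\tag{3.3}$$

**Proposition 3.1.** *Let $A$ be $\delta$-hidden, $k=|A|$, and let $1\le t\le s\wedge k$ be an integer. Let $D\ge1$ be such that, for each $S\subset A$ of size $t$, at least half of the sign vectors $\epsilon\in\{\pm1\}^S$ satisfy*

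$$\Big\|\sum_{j\in S}\epsilon_jh_j\Big\|_\infty\le B\sqrt{tD}.\tag{3.4}$$

*The value $D=t$ is always allowed. Then*

$$\mathcal R_n(\Phi,s)\ge c\min\Big\{\frac{T(\delta)\,t\log(ek/t)}n,\ \frac1D\Big\}.$$

### 3.2. Average variances and upper bounds

For a process in $\mathcal P$ with marginal density $f_\theta$, put

$$S_b^{(j)}=\sum_{i=1}^b(\varphi_j(Z_i)-\theta_j),\qquad\gamma_j(r)=\operatorname{cov}(\varphi_j(Z_0),\varphi_j(Z_r)).$$

A union bound involves the largest variance among the $p$ coordinates. For sharp rates we must also use the fact that few coordinates have a large variance.

**Proposition 3.2.** *Let $\Phi$ be $L$-Lipschitz and let $w,C_0\ge1$. Suppose that every process in $\mathcal P$ satisfies*

$$\frac1{b|A|}\sum_{j\in A}\operatorname{Var}S_b^{(j)}\le\frac{C_0\,w}{\log(e|A|/s)}\qquad\text{for all }b\ge1\text{ and }|A|\ge s.\tag{3.5}$$

*Suppose also that some integer $b\ge1$ satisfies*

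$$b\ell\le C_0\sqrt{nw},\qquad n^2pL\rho(b)\le C_0b.\tag{3.6}$$

*Then SPADES achieves $w$, with constants depending only on $B$ and $C_0$.*

We record three elementary facts for the applications. For an $L$-Lipschitz dictionary and $r\ge1$,

$$|\gamma_j(r)|\le\min\{B^2,2BL\rho(r)\},\qquad\operatorname{Var}S_b^{(j)}\le2b\sum_{r'\ge0}|\gamma_j(r')|.\tag{3.7}$$

For $u\ge1$,

$$\sum_{r\ge1}\min\{1,(u\rho(r))^{1/4}\}\le\begin{cases}C\log^\mu(eu)&\text{under (E)},\\ Cu^{1/a}&\text{under (P) with }a>4.\end{cases}\tag{3.8}$$

Under (E), if $L\ge e$, the second inequality of (3.6) holds for

$$b=\lceil C\log^\mu(npL)\rceil.\tag{3.9}$$

## 4. Application to trigonometric dictionaries

### 4.1. Lower bound

Every set of frequencies has a large intersection with a suitable Bohr set, and this intersection is hidden.

**Lemma 4.1.** *Let $2\le m\le p/4$ be an integer. Every $\Phi_\Lambda$ has a $(2/m)$-hidden set of size at least $p/(12m)$, with $h_j=\varphi_j/\nu_j$ for some numbers $\nu_j\in[1/2,1]$.*

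*Proof.* Let $\alpha$ be uniform on $[1/(2m),1/m]$. If $j\ge2m$, then $j\alpha$ is uniform on an interval of length at least $1$. Hence $\operatorname{dist}(j\alpha,\mathbb Z)\le1/(6m)$ with probability at least $1/(6m)$. At least $p/2$ elements of $\Lambda$ satisfy $j\ge 2m$. We can therefore fix $\alpha$ so that

$$A=\{j\in\Lambda:\operatorname{dist}(j\alpha,\mathbb Z)\le1/(6m)\}$$

has at least $p/(12m)$ elements.

Put $i_0=\lfloor1/(2\alpha)\rfloor\le m$ and $N=2i_0+1$. Let $I$ be uniform on $\{-i_0,\dots,i_0\}$. Take for $\pi$ the Lebesgue measure on $[0,1)$, and for $Q(y,\cdot)$ the law of $y+I\alpha \bmod 1$. For $j\in A$,

$$\nu_j:=\mathbb E\cos(2\pi jI\alpha)\ge\cos(\pi/3)=1/2.$$

As $I$ is symmetric, $Q$ maps $\varphi_j(y)\,dy$ to $\nu_j\varphi_j(x)\,dx$. This gives (3.2) with $h_j=\varphi_j/\nu_j$.

We have $1/\alpha-1<N\le1/\alpha+1$. Thus $N\ge m$, and $|i\alpha-i/N|\le\alpha/2$ for $|i|\le i_0$. The points $i/N$ form a regular grid on the circle. So the probability that $I\alpha$ falls in a given arc differs from the length of that arc by at most $\alpha+1/N\le2/m$. This is (3.1). ∎

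*Proof of Theorem 2.1(i).* We apply Proposition 3.1 with $t=s$. If $p/s<144$, then $w\le C$ and we use the whole dictionary, with $\delta=1$. Otherwise we use Lemma 4.1 and (3.3):

- Under (E), take $m=\lfloor\sqrt{p/s}\rfloor$. Then $k/s\ge\sqrt{p/s}/12\ge1$, so $\log(ek/s)\ge c\ell$. Moreover $T(2/m)\ge c\ell^\mu$.
- Under (P), take $m=\lfloor p/(12s)\rfloor$. Then $k\ge s$ and $T(2/m)\ge c(p/s)^{1/a}$.

It remains to see that $D=C\log(e\max\Lambda)$ is allowed as well as $D=s$. This is the Salem–Zygmund argument [14]. By Bernstein's inequality for derivatives, a trigonometric polynomial of degree at most $\max\Lambda$ attains half of its supremum norm on a regular grid of $7\max\Lambda$ points. Hoeffding's inequality and a union bound over this grid give (3.4). ∎

### 4.2. Upper bound

Write $\mathrm e(x)=\exp(2\pi ix)$. For $r\ge1$ and $h\in\mathbb Z$, put $c_h^\pm=\mathbb E\,\mathrm e(h(Z_0\pm Z_r))$. Applying (1.1) to real and imaginary parts, and then Parseval's identity, we get

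$$|c_h^\pm|\le|\mathbb E\,\mathrm e(hZ_0)|^2+C|h|\rho(r),\qquad\sum_h|\mathbb E\,\mathrm e(hZ_0)|^2=\|f\|_2^2\le2.\tag{4.1}$$

**Lemma 4.2.** *Let $\Lambda=\{1,\dots,p\}$. For every process in $\mathcal P$, every $r\ge1$ and every $A\subset\Lambda$ of size $k\ge1$,*

$$\frac1k\sum_{j\in A}|\gamma_j(r)|\le C\min\Big\{1,\Big(\frac{p\rho(r)}k\Big)^{1/4}\Big\}.$$

*Proof.* We use the Halász–Montgomery method [11]. Write $\rho=\rho(r)$. Since $|\gamma_j(r)|\le2$, we may assume $\rho\le1$.

Let $1\le H\le p$ be an integer and let $A'\subset A$ lie in an interval of $H$ consecutive integers. Consider the vectors $\mathrm e(j(Z_0\pm Z_r))$, $j\in A'$, in $L^2(\mathbb P)$. The sum of the squared moduli of their inner products with the unit vector $1$ is at most the norm of their Gram matrix. That norm is at most the largest absolute row sum. By (4.1),

$$\sum_{j\in A'}|c_j^\pm|^2\le\max_{j\in A'}\sum_{j'\in A'}|c^\pm_{j-j'}|\le2+C|A'|H\rho.$$

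Now sum over $\lceil p/H\rceil$ disjoint intervals covering $\Lambda$. Since $\gamma_j(r)=\operatorname{Re}(c_j^++c_j^-)-\theta_j^2$ and $\sum_j\theta_j^2\le1$, we obtain

$$\frac1k\sum_{j\in A}\gamma_j(r)^2\le C\Big(\frac p{kH}+H\rho\Big).$$

If $\rho\ge1/(pk)$, take $H=\lceil\sqrt{p/(k\rho)}\rceil\le p$ and apply the Cauchy–Schwarz inequality. If $\rho<1/(pk)$, then (3.7) gives $|\gamma_j(r)|\le Cp\rho\le C(p\rho/k)^{1/4}$. ∎

*Proof of Theorem 2.1(ii).* We apply Proposition 3.2 with $L=9p$. Let $|A|=k\ge s$. By Lemma 4.2, (3.7) and (3.8), the left side of (3.5) is at most $C\log^\mu(ep/k)$ under (E), and at most $C(p/k)^{1/a}$ under (P). In both cases its product with $\log(ek/s)$ is at most $Cw$.

We turn to (3.6). Under (E), take $b$ from (3.9). As $p\le se^\ell\le ne^\ell$ and $1\le w\le n$,

$$b\ell\le C\max\{w,(\log n)^{1+\mu}\}\le C\sqrt{nw}.$$

Under (P), take $b=\lceil\sqrt n\rceil$. Then $\ell\le C\sqrt w$, and $n^2p^2\rho(b)\le Cn^{2+(a-3)/2-a/2}\le Cb$. ∎

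## 5. Application to general dictionaries

### 5.1. The worst dictionary

*Proof of Theorem 2.3.* (i) Put $m=\lfloor L/(9p)\rfloor\ge\max\{1,\sqrt L/6\}$ and $\Lambda=\{m,2m,\dots,pm\}$. The dictionary $\Phi_\Lambda$ is $L$-Lipschitz. Translation modulo $1$ by a uniform element of $\{0,1/m,\dots,(m-1)/m\}$ shows that $\Lambda$ is $(1/m)$-hidden, with $h_j=\varphi_j$. Apply Proposition 3.1 with $t=D=s$, and use (3.3).

(ii) By (3.7) and (3.8), $\operatorname{Var}S_b^{(j)}\le Cb(\log L)^\mu$, which gives (3.5). Since $\ell\le\log L$, the choice (3.9) satisfies

$$b\ell\le C\max\{w_L,(\log n)^{1+\mu}\}\le C\sqrt{nw_L}.$$

Proposition 3.2 applies. ∎

### 5.2. A lower bound for every dictionary

Selecting about $\log p$ functions whose products have small integrals is the classical way to extract a Sidon subsystem, see Kashin and Saakyan [9]. The associated Riesz products will serve as our kernel.

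**Lemma 5.1.** *If $p\ge p_0$, every dictionary has an $8p^{-1/6}$-hidden set of size $k=\lfloor(\log_2p)/8\rfloor$.*

*Proof.* Put $\psi_j=\varphi_j/B$ and $F_S(x)=\int_0^x\prod_{j\in S}\psi_j$. Draw $J_1,\dots,J_k$ uniformly without replacement from $\{1,\dots,p\}$. Let $S=\{J_i:i\in I\}$, where $I\subset\{1,\dots,k\}$ is fixed and non-empty.

Given all elements of $S$ but one, the last is uniform on at least $p/2$ indices. Bessel's inequality then gives $\mathbb EF_S(x)^2\le2/p$ for every $x$. Integrating in $x$ and summing over $I$, we find a set $A$ of size $k$ such that

$$\|F_S\|_2^2\le2^{k+1}/p\qquad\text{for all non-empty }S\subset A.$$

Each $F_S$ is $1$-Lipschitz and vanishes at $0$, so $\|F_S\|_\infty^3\le3\|F_S\|_2^2$.

For $y\in\mathcal Y=\{\pm1\}^A$, let $R_y=\prod_{j\in A}(1+y_j\psi_j)\ge0$. Expanding the product gives

$$\sup_x\Big|\int_0^xR_y-x\Big|\le2^k(6\cdot2^k/p)^{1/3}\le\Delta:=2p^{-1/6}.$$

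Take $p_0$ large enough that $\Delta\le1/4$, and define

$$\pi(y)=2^{-k}\int_0^1R_y,\qquad Q(y,dx)=\frac{R_y(x)\,dx}{\int_0^1R_y},\qquad h_j(y)=By_j.$$

The left side of (3.1) is at most $2\Delta/(1-\Delta)\le4\Delta$. Finally, for $i\ne j$,

$$2^{-k}\sum_yR_y=1,\qquad2^{-k}\sum_yy_jR_y=\psi_j,\qquad2^{-k}\sum_yy_iy_jR_y=\psi_i\psi_j.$$

The first two identities show that $\pi$ is a probability and give (3.2). Integrating the third shows that the $h_j$ are orthogonal. ∎

*Proof of Theorem 2.2(i).* Apply Proposition 3.1 twice. The whole dictionary, with $t=D=s$, gives $\mathcal R_n\ge c\min\{s\ell/n,1/s\}$.

For the set of Lemma 5.1, take $t=D=s\wedge k$. Treating $s\le k$ and $s>k$ separately, we see that $t\log(ek/t)\ge cs\log(1+(\log p)/s)$. Hence

$$\mathcal R_n\ge c\min\Big\{\frac sn(\log p)^\mu\log\Big(1+\frac{\log p}s\Big),\ \frac1s\Big\}.$$

Since $n\ge s^2w_*$, both minima equal their first term. Averaging the two bounds gives the result. ∎

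### 5.3. An optimal dictionary

**Lemma 5.2.** *For $p\ge16$ there is a $27p^3$-Lipschitz dictionary, depending only on $p$, such that under (E) every process in $\mathcal P$ satisfies, for all $A$ and all $b\ge1$,*

$$\sum_{j\in A}\operatorname{Var}S_b^{(j)}\le Cb\big(|A|+(\log p)^\mu\min\{|A|,\log p\}\big).$$

*Proof.* **Step 1: construction.** Let $N=p^3$ and let $E$ be an $N\times p$ matrix of independent random signs. A $t\times k$ matrix of such signs has operator norm at most $C(\sqrt t+\sqrt k+u)$ with probability at least $1-2e^{-u^2}$, where $C$ is absolute [17, Theorem 4.4.5].

Call a non-empty set $X$ of rows *$A$-bad* if the submatrix $E_{X,A}$ satisfies

$$\|E_{X,A}\|^2>C_1(|A|+|X|\log p).$$

For a large absolute constant $C_1$, this has probability at most $N^{-2|X|}$. The sum of these probabilities over $X$ is at most $\sum_{t\ge1}N^{-t}\le1/4$. Disjoint sets of rows are independent, so $p$ pairwise disjoint $A$-bad sets exist with probability at most $4^{-p}$. With probability at least $1-2^{-p}$, they exist for no $A$.

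The matrix $G=E^\top E/N$ satisfies $\mathbb E\|G-\mathrm{Id}\|_{\mathrm{HS}}^2\le1/p$. Thus $\|G-\mathrm{Id}\|\le2/\sqrt p$ with probability at least $3/4$. Fix $E$ with both properties and put $F=EG^{-1/2}$. Since $\|G^{-1/2}-\mathrm{Id}\|\le2/\sqrt p$, each row of $F-E$ has Euclidean norm at most $2$. Hence

$$F^\top F=N\,\mathrm{Id},\qquad|F_{xj}|\le3,\qquad\|F_{X,A}\|\le\|E_{X,A}\|+2\sqrt{|X|}.$$

Cut $[0,1]$ into $N$ equal cells, and set $\varphi_j(z)=\sqrt2\,F_{xj}\sin(2\pi Nz)$ on the $x$-th cell. These functions form a dictionary with Lipschitz constant at most $L=27p^3$.

**Step 2: short sums.** Choose $T_0=\lceil C(\log p)^\mu\rceil$ so that $L\sum_{r>T_0}\rho(r)\le1$, and let $b\le T_0$. Let $n_x$ be the number of points among $Z_1,\dots,Z_b$ in cell $x$, and let $X=\{x:n_x>0\}$.

For an integer $1\le H\le N/2$, the function $|H^{-1}\sum_{h=1}^H\mathrm e(hz)|^2$ is at least $4/\pi^2$ when $|z|\le1/N$. Evaluating it at $Z_0-Z_r$ and using (4.1), we get

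$$\mathbb P(|Z_0-Z_r|\le1/N)\le C\big(1/H+H\rho(r)\big).$$

Optimizing in $H$ bounds this probability by $C(\sqrt{\rho(r)}+1/N)$. Since $T_0\le CN$, summing over pairs of observations gives $\mathbb E\sum_xn_x^2\le Cb$.

Put $V=\sum_{j\in A}\big(\sum_{i\le b}\varphi_j(Z_i)\big)^2$. The inner sum equals $\sum_{x\in X}u_xF_{xj}$, where $|u_x|\le\sqrt2\,n_x$ and $u_x$ does not depend on $j$. If $X$ is not $A$-bad, it follows that

$$V\le C(|A|+T_0\log p)\sum_xn_x^2.$$

Now fix a maximal disjoint family of $A$-bad sets of size at most $T_0$. Its union has at most $pT_0$ cells and meets every $A$-bad set of size at most $T_0$. As $f\le2$, the random set $X$ is $A$-bad with probability at most $2pT_0^2/N$. We always have $V\le18|A|b^2$, so this event contributes at most $36|A|bT_0^3/p^2\le C|A|b$ to $\mathbb EV$. Therefore

$$\sum_{j\in A}\operatorname{Var}S_b^{(j)}\le\mathbb EV\le Cb(|A|+T_0\log p).\tag{5.1}$$

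**Step 3: long sums.** If $b>T_0$, cut the sum into consecutive pieces of length $T_0$, the last possibly shorter. Then $\operatorname{Var}S_b^{(j)}$ is at most three times the sum of the variances of the pieces, plus $2b\sum_{r>T_0}|\gamma_j(r)|\le Cb$. So (5.1) extends to all $b$, in the sense that its left side is bounded by its right side.

Finally, (3.7) and (3.8) give $\operatorname{Var}S_b^{(j)}\le Cb(\log p)^\mu$, which covers the case $|A|\le\log p$. ∎

*Proof of Theorem 2.2(ii).* For $k\ge s$, the monotonicity and concavity of $u\mapsto\log(1+u)$ give

$$\min\Big\{1,\frac{\log p}k\Big\}\log\frac{ek}s\le C\min\Big\{1,\frac{\log p}k\Big\}\log\Big(1+\frac ks\Big)\le C\log\Big(1+\frac{\log p}s\Big).$$

Lemma 5.2 therefore yields (3.5) with $w=w_*$. The choice (3.9) satisfies $b\ell\le C\max\{\log p,\log n\}^{1+\mu}\le C\sqrt n$. Proposition 3.2 applies. ∎

## 6. Conclusion

The loss noticed in [1] belongs to the estimation problem itself. In the ranges of Theorem 2.1, its exact size for the cosine basis is $\log^\mu(ep/s)$ under (E), and it is polynomial in $p/s$ under (P). SPADES with a suitable penalty is rate optimal in both cases.

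Several questions remain. Our upper bounds concern orthonormal dictionaries, and the penalty depends on $s$ and $\rho$. Under (P) we have not determined the rate for $a\le4$ or for $p>n^{(a-3)/4}$. We also know of no explicit dictionary with the properties of $\Phi_*$.

## 7. Proofs

*Proof of Proposition 3.1.* Write $T=T(\delta)$.

**Step 1: the processes.** Let $\theta$ be supported by $A$, with $\|\theta\|_0\le s$ and $\|\sum_j\theta_jh_j\|_\infty\le1$. Put $g=1+\sum_j\theta_jh_j$. By (3.2), $g\pi$ is a probability and its image by $Q$ has density $f_\theta$. Since $0\le g\le2$, we have $f_\theta\in\mathcal F_s$.

Take three independent iid sequences indexed by $\mathbb Z$: $(\xi_i)$ with law $g\pi$, and $(U_i)$, $(\omega_i)$ uniform on $(0,1)$. Let $q_y$ be the quantile function of $Q(y,\cdot)$, and define

$$\kappa(i)=\operatorname*{argmax}_{i-T<l\le i}\omega_l,\qquad Z_i=q_{\xi_{\kappa(i)}}(U_i).$$

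The sliding argmax is the winnowing rule of [15]. It produces stationary blocks without any periodic component. The process $Z$ is stationary with marginal density $f_\theta$, and (3.1) gives $|Z_i-U_i|\le\delta$.

Let us check (1.1). If $r\ge T$, the two groups of variables are independent. If $1\le r<T$, the variable $g_2(U_{t_{u+1}},\dots,U_{t_{u+v}})$ is independent of the first group. It differs from $g_2(Z_{t_{u+1}},\dots,Z_{t_{u+v}})$ by at most $v\delta\operatorname{Lip}g_2$. By the Cauchy–Schwarz inequality, the covariance in (1.1) is then at most $v\delta\operatorname{Lip}g_2$ in absolute value. Since $\delta\le\rho(r)$, we conclude that $Z\in\mathcal P$.

**Step 2: information.** We have $\kappa(i+1)\ne\kappa(i)$ exactly when the largest of $\omega_{i-T+1},\dots,\omega_{i+1}$ is the first or the last. This has probability $2/(T+1)$. So $\mathcal K=\{\kappa(1),\dots,\kappa(n)\}$ has expected size at most $1+2n/T$.

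The law of $(U,\omega)$ does not depend on $\theta$. Given $(U,\omega)$, the sample is a fixed function of $(\xi_l)_{l\in\mathcal K}$. Its law $P_\theta$ therefore satisfies

$$\mathrm{KL}(P_\theta,P_0)\le\mathbb E|\mathcal K|\int(g-1)^2\,d\pi\le B^2(1+2n/T)\,\|\theta\|_2^2.\tag{7.1}$$

**Step 3: packing.** Choose $t$ disjoint subsets of $A$, each of size $m=\lfloor k/t\rfloor$. A *word* selects one index and one sign in each subset. Call it *admissible* if it satisfies (3.4). At least half of the $(2m)^t$ words are admissible, and admissibility is preserved when all signs are changed.

Starting from two opposite admissible words, build a maximal family of admissible words with pairwise Hamming distances greater than $t/8$. Let $M\ge2$ be its size. A Hamming ball of radius $t/8$ contains at most

$$\sum_{i\le t/8}\binom ti(2m)^{t/8}\le2^{0.55t}(2m)^{t/8}\le(2m)^{0.7t}$$

words. By maximality, $M^2\ge2M\ge(2m)^{0.3t}$. Hence $\log M\ge ct\log(ek/t)$.

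**Step 4: testing.** To each word of the family associate the vector $\theta$ with entries $\pm\beta$ at the selected indices and $0$ elsewhere, where

$$B^2\beta^2t=\min\Big\{\frac1D,\ \frac{\log M}{10(1+2n/T)}\Big\}.$$

By (3.4), Step 1 applies to these vectors. By (7.1), they satisfy $\mathrm{KL}(P_\theta,P_0)\le(\log M)/10$. Every test between them thus errs with probability at least $1/4$ under one of them. This follows from Fano's inequality if $M\ge3$ and from Pinsker's inequality if $M=2$, see [16, Chapter 2].

The squared distances between the corresponding densities are at least $\beta^2t/4$. So, under one of these processes, any given estimator has squared error at least $\beta^2t/16$ with probability at least $1/4$. Finally,

$$\frac1{1+2n/T}\ge\frac13\min\Big\{1,\frac Tn\Big\}\qquad\text{and}\qquad t\log(ek/t)\ge1\ge\frac1D,$$

which gives the stated bound. ∎

**Remark 7.1.** Replace $(\xi,\omega)$ by an independent copy and keep $U$. This gives a copy of $(Z_i)_{i\ge1}$ that is independent of $(Z_i)_{i\le0}$ and lies within $2\delta$ of the original in each coordinate. The $\tau$-coefficients of $Z$ are therefore at most $2\delta\mathbf 1_{r<T}\le2\rho(r)$. Since the dependence coefficients satisfy $\eta\le\theta\le\tau$ [6], the three theorems hold for each of them, with other constants.

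*Proof of Proposition 3.2.* Fix $b$ as in (3.6) and put $\sigma_j^2=b^{-1}\operatorname{Var}S_b^{(j)}$.

**Step 1: a tail bound.** We claim that, for $x\ge6Bb$,

$$\mathbb P\big(|S_n^{(j)}|\ge x\big)\le4\exp\Big(-\frac{cx^2}{n\sigma_j^2+bx}\Big)+\frac{Cn^2L\rho(b)}{bx}.\tag{7.2}$$

Cut $\{1,\dots,n\}$ into blocks of length $b$ and a remainder. The remainder contributes at most $2Bb\le x/3$. It suffices to bound $\mathbb P(|W|\ge x/3)$, where $W$ is the sum over the odd blocks or over the even blocks.

Let $W^*$ be the corresponding sum of independent copies of the block sums. Split off the blocks one at a time, applying (1.1) to real and imaginary parts. This gives

$$|\mathbb Ee^{iuW}-\mathbb Ee^{iuW^*}|\le4\,\frac nb\,n|u|L\rho(b),\qquad u\in\mathbb R.$$

Fix a smooth function $\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{(-1,1)}$. Since $\int|u||\hat\chi(u)|\,du<\infty$, Fourier inversion yields

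$$\mathbb P(|W|\ge x/3)\le1-\mathbb E\chi(3W/x)\le\mathbb P(|W^*|\ge x/6)+\frac{Cn^2L\rho(b)}{bx}.$$

The summands of $W^*$ are independent, centered and bounded by $2Bb$, with total variance at most $n\sigma_j^2$. Bernstein's inequality now gives (7.2).

**Step 2: the exceptional coordinates.** Put $x_0=n\lambda/2=K\sqrt{nw}/2$. By (3.6), $x_0\ge Kb\ell/(2C_0)$, which exceeds $6Bb$ for large $K$.

Let $A_0$ be the union of the support of $\theta$ and of the $s$ indices with the largest $\sigma_j$. We always have $|\hat\theta_j-\theta_j|\le(x_0+|S_n^{(j)}|)/n$. As $s\le|A_0|\le2s$, condition (3.5) for sums of length $n$ gives

$$\sum_{j\in A_0}\mathbb E(\hat\theta_j-\theta_j)^2\le C(1+K^2)\frac{sw}n.$$

**Step 3: the other coordinates.** Let $j\notin A_0$, and let $k>s$ be the rank of $\sigma_j$ in decreasing order. Applying (3.5) to the indices of rank at most $k$ gives $\sigma_j^2\le C_0w/\log(ek/s)$.

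Here $\theta_j=0$, so $n|\hat\theta_j|=(|S_n^{(j)}|-x_0)_+$. Also $|S_n^{(j)}|\le2Bn$. Multiply (7.2) by $2x$ and integrate over $x_0\le x\le2Bn$. For large $K$, using (3.6), we obtain

$$\begin{aligned}n^2\,\mathbb E\hat\theta_j^2&\le Cn\sigma_j^2e^{-cx_0^2/(n\sigma_j^2)}+Cb^2e^{-cx_0/b}+\frac{Cn^3L\rho(b)}b\\&\le Cnw\Big(\frac{s^2}{k^2}+\frac sp+\frac1p\Big).\end{aligned}$$

The sum of these bounds over $s<k\le p$ is at most $Cnsw$. Dividing by $n^2$ and adding the bound of Step 2 completes the proof. ∎

**Remark 7.2.** Suppose instead that the strong mixing coefficients are bounded by $\rho$, with $\rho$ as in (E). Then $|\gamma_j(r)|\le4B^2\rho(r)$, so (3.5) holds with $w=\ell$ for every dictionary. In Step 1 the characteristic functions differ by at most $Cn\rho(b)$, and this quantity replaces the last term of (7.2). With $b=\lceil C\log^\mu(enp)\rceil$, the same proof gives the risk bound $Cs\ell/n$ whenever $n\ge\log^{2+2\mu}(ep)$. The matching lower bound for iid data and $n\ge s^2\ell$ is the proof of Proposition 3.1 with the identity kernel and $T=1$.
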